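# Sharp Sample Sizes for Association Rule Mining at Small Support

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakaravarthy, Pandit and Sabharwal showed that ϵ-close frequent itemsets and association rules can be mined from $O(\frac{1}{\epsilon^2\theta}(\Delta+\log\frac h\theta))$ random transactions. Here θ is the support threshold, Δ the maximum transaction length, and $1/h$ the probability of failure. In this paper, we determine the leading term of the optimal sample size, including its constant, as $\theta\to0$. We assume $\epsilon\le 1/2$ and $h\ge3$. Let $\tau=\epsilon/\ln\frac1{1-\epsilon}$ and $C=1-\tau+\tau\ln\tau$, which is about $\epsilon^2/8$.

We prove two results. First, a sample of size $\frac{1}{\theta C}\ln\frac{(\Delta+2)2^\Delta h}{\theta}$ solves both problems for every θ. As $\theta\to0$, no algorithm improves on this by more than a factor $1-o(1)$, uniformly in ϵ, $h$ and Δ (with $\Delta\ge2$ for rules alone). Second, suppose the transactions come from an arbitrary family of finite VC-dimension $d$. We define a counting parameter Λ of the family and show that the optimal sample size for frequent itemsets is $(1+o(1))\frac{\Lambda+\ln h}{\theta C}$ whenever $\theta\to0$ and $d=o(\Lambda+\ln h)$. The upper bound $O(\frac{\Lambda+\ln h}{\epsilon^2\theta})$ holds without these two conditions. It turns the product of the d-index and $\log(1/\theta)$ in the bound of Riondato and Upfal into a sum.

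**Keywords:** frequent itemsets, association rules, sample complexity, lower bounds

## 1. INTRODUCTION

Association rule mining [2] searches a database of transactions for sets of items that often occur together, and for rules that predict one item from others. On a massive database it is attractive to mine only a random sample. A sample cannot resolve frequencies arbitrarily close to the support threshold θ. Chakaravarthy, Pandit and Sabharwal [5] therefore asked for an *ϵ-close* solution, which may err only on frequencies between $(1-\epsilon)\theta$ and θ. They proved that

$$\frac{24}{\epsilon^2(1-\epsilon)\theta}\Big[\Delta+5+\log\frac{5h}{(1-\epsilon)\theta}\Big]$$

random transactions suffice for frequent itemsets, and that twice as many suffice for rules.

We ask how small the sample can be when any algorithm is allowed. For small θ, the answer is

$$(1+o(1))\,\frac{\Delta\ln2+\ln(h/\theta)}{\theta C}$$

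for both problems. Thus rules cost no more than itemsets to first order. For small ϵ, the coefficient of $\Delta/(\epsilon^2\theta)$ falls from 24 and 48 to $8\ln 2\approx5.55$, and it can fall no further.

The length Δ is a crude description of a database, so we also fix an arbitrary family of admissible transactions. Let $d$ be its VC-dimension. Choose at most $2d/\theta$ transactions, and count the sets of at most $d$ of them that an itemset can single out. Let Λ be the logarithm of the largest possible count. For frequent itemsets and small θ, we show that Λ takes the place of $\Delta\ln2+\ln(1/\theta)$ in both the upper and the lower bound, up to an additive $O(d)$. The constant $1/C$ stays the same.

The analysis has two main ideas. For the upper bound, we embed the sample in a larger one. We then take an exact union bound over about $e^\Lambda$ representative itemsets and show that the other itemsets add negligible error. For the lower bound, we weight the transactions so that the counted sets are evenly spread, and give each transaction a high or a low frequency at random. If the sample is too small, it leaves almost all the weight of some itemset undecided between high and low.

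### 1.1 Prior Work

Toivonen [22] analyzed sampling by Chernoff bounds. Chakaravarthy et al. [5] removed the dependence on the number of items by observing that a transaction contains at most $2^\Delta$ itemsets. Our explicit bounds reuse this observation.

Riondato and Upfal [21] obtained the sample size $O(\frac1{\epsilon^2\theta}(d\log\frac1\theta+\log h))$, with an unspecified constant, from the theory of relative approximations [15, 10]. They bounded $d$ by the *d-index*, which is at most Δ. Neither their bound nor that of [5] dominates the other. Later work estimates the error from the sample itself using Rademacher averages; see [20]. Liberty et al. [16] proved lower bounds on the number of bits in an itemset sketch. None of these works determines the leading constant of the sample size.

In learning theory, the closest work is that of Zhivotovskiy and Hanneke [23]. They give class-specific rates for classification with bounded noise, up to constant factors, with a lower bound under a regularity assumption.

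Several of our tools come from elsewhere. The quantity $e^\Lambda$ is a shallow-cell count in the sense of Chan et al. [6]. Lemma 4.1 follows the proof of the shallow packing lemma [9, 17] and adds a Clarkson–Shor argument [8]. Lemmas 4.2 and 4.3 use Dudley's chaining and the symmetrization of Vapnik and Chervonenkis. Komlós, Pach and Woeginger [13] used a much larger auxiliary sample to sharpen the constant for ϵ-nets. The constant $C$ is the Chernoff information [7] of two Poisson laws, which also governs exact recovery in block models [1]. Barvinok and Samorodnitsky [4] related random weights to the size of a set family. Lemma 6.3 adapts the minimal fragment argument of Park and Pham [19], which builds on [3].

## 2. ASSOCIATION RULE MINING

A *transaction* and an *itemset* are finite, possibly empty, sets of items. A *database* is a finite list of transactions. The *frequency* $f_W$ of an itemset $W$ is the fraction of transactions that contain it, and $W$ is *θ-frequent* if $f_W\ge\theta$. A *rule* $W\Rightarrow I$, where $I\notin W$ is an item, has *support* $f_{W\cup I}$ and *confidence* $f_{W\cup I}/f_W$. We are given a support threshold θ and a confidence threshold γ, both in $(0,1]$.

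## 3. PROBLEM FORMULATION

Throughout, $0<\epsilon\le1/2$, $\rho=1-\epsilon$ and $h\ge3$. The following definitions are from [5].

- A collection of itemsets is *ϵ-close* if it contains every θ-frequent itemset and no itemset of frequency below $\rho\theta$.
- A collection of rules is *ϵ-close* if it contains every rule of support at least θ and confidence at least γ, and no rule of support below $\rho\theta$ or confidence below $\rho\gamma$.

An algorithm sees only the contents of $S$ transactions drawn uniformly with replacement. It may be randomized. It *solves* a problem on a class of databases if, on each of them, its output is ϵ-close with probability at least $1-1/h$. The algorithm may know the class.

Let $\mathcal T$ be a family of at least two distinct transactions. A database is *over* $\mathcal T$ if all its transactions belong to $\mathcal T$. The *occurrence set* of an itemset $W$ in $U\subseteq\mathcal T$ is $\{t\in U:W\subseteq t\}$. The set $U$ is *shattered* if all its subsets are occurrence sets. The *VC-dimension* $d$ is the largest size of a shattered set, and we assume it is finite. (Allowing the empty itemset raises the dimension used in [21] by at most one.) Define

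$$\Lambda=\ln\ \max_{U\subseteq \mathcal T,\ |U|\le 2d/\theta}\ \#\{\text{occurrence sets in }U\text{ of size at most }d\}.$$

There are $t_0,t_1\in\mathcal T$ with $t_1\not\subseteq t_0$, so $d\ge1$. Also $d\ln2\le\Lambda\le d\ln(2e/\theta)$.

### 3.1 ϵ-close Frequent Itemset Mining: an Explicit Bound

Let $D(z,u)=z\ln(z/u)-z+u$. If $X$ is binomial or hypergeometric with mean $Su$, the Chernoff bounds [7, 12] state that

$$\Pr[X\ge Sz]\le e^{-SD(z,u)}\ \ (z\ge u),\qquad \Pr[X\le Sz]\le e^{-SD(z,u)}\ \ (0\le z\le u).\tag{1}$$

We have

$$D(z,z+t)=\int_0^t\frac{s\,ds}{z+s},\qquad D(z+t,z)=\int_0^t\frac{(t-s)\,ds}{z+s}.$$

Both integrals increase with $t$, decrease with $z$, and lie between $\frac{t^2}{2(z+t)}$ and $\frac{t^2}{2z}$. If $0<a\le1\le b$, $z\le bz_0$ and $t\ge at_0$, the substitution $s\mapsto as$ gives

$$D(z,z+t)\ge\tfrac{a^2}{b}D(z_0,z_0+t_0),\qquad D(z+t,z)\ge\tfrac{a^2}{b}D(z_0+t_0,z_0).\tag{2}$$

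For $u>v>0$, let $\psi(u,v)=\min_{v\le z\le u}\max\{D(z,u),D(z,v)\}$. The minimum is attained at the logarithmic mean $z=(u-v)/\ln(u/v)$, where the two terms are equal. One of $u-z$ and $z-v$ is at least $(u-v)/2$, and the other is at most $(u-v)/2$. Hence

$$\frac{(u-v)^2}{8u}\le\psi(u,v)\le\frac{(u-v)^2}{8v}.\tag{3}$$

Both $D$ and ψ are homogeneous of degree one. Put

$$\tau=\frac{\epsilon}{\ln(1/\rho)},\qquad C=\psi(1,\rho)=D(\tau,1)=D(\tau,\rho).$$

The logarithmic mean satisfies $\sqrt\rho\le\tau\le(1+\rho)/2$. Together with the bounds above, this gives

$$\frac{\epsilon^2}8\le C\le\frac{\epsilon^2}{8\rho}\le\epsilon^2,\qquad \min\{1-\tau,\ \tau-\rho\}\ge\frac\epsilon3,\qquad C\le\tau-\rho.\tag{4}$$

The *threshold algorithm* reports the itemsets whose frequency in the sample is at least $\tau\theta$.

**LEMMA 3.1.** *If all transactions have length at most Δ and $S\theta C\ge1$, the threshold algorithm fails with probability at most $\frac{2^{\Delta+1}}{\theta}e^{-S\theta C}$.*

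*Proof.* We claim that the algorithm errs on $W$ with probability at most $\frac{f_W}{\rho\theta}e^{-S\theta C}$. For $f_W\ge\theta$ this follows from (1), and for $f_W=0$ it is trivial. For $0<f\le\rho\theta$, the logarithm of $e^{-SD(\tau\theta,f)}/f$ has derivative $(S(\tau\theta-f)-1)/f$, which is nonnegative by (4). So this function is largest at $f=\rho\theta$, and (1) again gives the claim. Now sum over $W$, using $\sum_Wf_W\le2^\Delta$ and $\rho\ge1/2$. □

### 3.2 Main Question

Lemma 3.1 leaves two questions open. Can a different algorithm do better? And what should replace $2^\Delta/\theta$ for a general family of transactions? Our results are as follows.

**THEOREM 3.2.** *For every $\eta\in(0,1)$ there are $K$ and $\theta_0>0$, depending only on η, such that the following hold for every family $\mathcal T$ as above, every $\epsilon\le1/2$ and every $h\ge3$.*

*(i) For every θ, the threshold algorithm solves ϵ-close frequent itemset mining on the databases over $\mathcal T$ if*
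$$S\ge\frac{(1+\eta)(\Lambda+\ln h)+Kd}{\theta C}.$$

*(ii) For $\theta\le\theta_0$, every algorithm that solves this problem has*
$$S\ge\frac{(1-\eta)(\Lambda+\ln h)-Kd}{\theta C}.$$

For the family of all transactions of length at most Δ, the term $Kd$ need not be negligible. The next theorem eliminates it.

**THEOREM 3.3.** *Consider the databases whose transactions have length at most Δ, where $\Delta\ge1$. Let $\epsilon\le1/2$ and $h\ge3$.*

*(i) For all θ and γ, one algorithm solves ϵ-close frequent itemset mining and ϵ-close association rule mining simultaneously if*
$$S\ge\frac1{\theta C}\ln\frac{(\Delta+2)2^\Delta h}{\theta}.$$

*(ii) For every $\eta\in(0,1)$ there is $\theta_0>0$, depending only on η, such that for $\theta\le\theta_0$ every algorithm that solves ϵ-close frequent itemset mining has*
$$S\ge(1-\eta)\frac{\Delta\ln2+\ln(h/\theta)}{\theta C}.$$
*For $\Delta\ge2$ and every γ, the same holds for ϵ-close association rule mining alone.*

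The *d-index* ℓ of $\mathcal T$ [21] is the largest integer such that $\mathcal T$ contains ℓ pairwise incomparable transactions, each of length at least ℓ. It is at most Δ.

**COROLLARY 3.4.** *For every θ, the threshold algorithm solves ϵ-close frequent itemset mining on databases of d-index ℓ with a sample of size*
$$\frac{(1+\eta)\ln(h/\theta)+O_\eta(\ell)}{\theta C}=O\Big(\frac{\ell+\ln(h/\theta)}{\epsilon^2\theta}\Big).$$

*Proof.* Let $\mathcal T$ consist of the distinct transactions of the database; the case $|\mathcal T|=1$ is trivial. A shattered set of size $d$ is an antichain. Each of its members lies in $2^{d-1}$ occurrence sets, and so has at least $d-1$ items. Thus $d\le\ell+1$.

Let $|U|\le2d/\theta$. At most $|U|2^\ell$ occurrence sets contain a transaction of length at most ℓ. By Dilworth's theorem, the longer transactions of $U$ split into at most ℓ chains. An occurrence set meets each chain in a top segment. So at most $\binom{\ell+d}{\ell}$ occurrence sets of size at most $d$ consist only of longer transactions. Hence $e^\Lambda\le4^{\ell+1}/\theta$, and Theorem 3.2(i) applies. □

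We prove Theorem 3.2(i) in Section 4, Theorem 3.3(i) in Section 5, and both lower bounds in Section 6.

## 4. SAMPLING SCHEME AND ANALYSIS

In this section we analyze the threshold algorithm on databases over $\mathcal T$. Let $X$ be a list of $n$ transactions from $\mathcal T$, called *rows*. Let $\mathcal R_p$ be the family of occurrence sets in $X$ that have at most $pn$ rows. The *distance* between two sets of rows is the size of their symmetric difference divided by $n$. An *$r$-net* is a family of sets of rows such that each member of $\mathcal R_p$ is within distance $r$ of one of them.

### 4.1 Choosing Representative Itemsets

We use two known facts.

- (Haussler [11] and Chazelle; see [14, Lemma 7].) Let $\mathcal P$ be a family of sets of rows with VC-dimension at most $d$ and pairwise distances at least $r$. Draw $\lceil4d/r\rceil$ rows independently and uniformly. The expected number of distinct restrictions of $\mathcal P$ to these rows is at least $|\mathcal P|/2$.
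- (Pajor [18].) A finite set family $\mathcal F$ shatters at least $|\mathcal F|$ sets.

It is essential that Λ has coefficient one in the next bound.

**LEMMA 4.1.** *If $p\ge\theta$ and $0<r\le p$, then $\mathcal R_p$ contains an $r$-net of size at most $e^\Lambda(800p/r)^d$.*

*Proof.* We may assume $r<1$. A maximal subfamily $\mathcal P\subseteq\mathcal R_p$ with pairwise distances above $r$ is an $r$-net. Draw $\lceil 4d/r\rceil\le5d/r$ rows, and put $k=20dp/r$. By Markov's inequality, a member of $\mathcal P$ receives more than $k$ draws with probability at most $1/4$. By the first fact, some set $A$ of at most $5d/r$ transactions therefore carries a family $\mathcal F$ of at least $|\mathcal P|/4$ occurrence sets, each of size at most $k$.

Every set $B$ shattered by $\mathcal F$ has size at most $d$ and lies in some $R_B\in\mathcal F$. Form $U$ by keeping each member of $A$ independently with probability $q=d/k\le1/20$. Then $R_B\cap U=B$ with probability at least $q^d(1-q)^k\ge q^de^{-2d}$. Independently, $|U\setminus R_B|$ has mean at most $d/(4\theta)$, so it is at most $d/\theta$ with probability at least $3/4$.

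When both events occur, $|U|\le2d/\theta$ and $B$ is an occurrence set in $U$. Summing over $B$ and using the second fact, we get $e^\Lambda\ge\frac34q^de^{-2d}|\mathcal P|/4$. Thus $|\mathcal P|\le\frac{16}3e^\Lambda(20e^2p/r)^d\le e^\Lambda(800p/r)^d$. □

### 4.2 Comparing an Itemset with its Representative

Let $Y$ be a uniformly random set of $S$ rows of $X$. For a set $R$ of rows, put $\mathrm{err}(R)=|R\cap Y|/S-|R|/n$.

**LEMMA 4.2.** *There is an absolute constant $c_1\ge1$ with the following property. Let $p\ge\theta$, $0<r\le p$, $x\ge0$, and let $\mathcal N$ be an $r$-net. With probability at least $1-e^{-x}$, every $R\in\mathcal R_p$ has some $R'\in\mathcal N$ within distance $2r$ such that*
$$|\mathrm{err}(R)-\mathrm{err}(R')|\le\frac{c_1}S\sqrt{nr\big(\Lambda+x+d\ln(2p/r)\big)}.$$

*Proof.* Put $\mathcal N_0=\mathcal N$. For $j\ge1$, let $\mathcal N_j$ be the $r2^{-j}$-net of Lemma 4.1; for large $j$ it equals $\mathcal R_p$. Give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $r2^{1-j}$.

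For a fixed nonempty set $E$ of rows, $|E\cap Y|$ is hypergeometric with $|E|$ draws. By Hoeffding's inequality [12], it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/|E|}$. Apply this to both set differences between each member of $\mathcal N_j$ and its parent, with
$$t_j=\sqrt{nr2^{-j}(\ln|\mathcal N_j|+x+j+2)}.$$
The total probability of failure is at most $\sum_{j\ge1}4e^{-x-j-2}\le e^{-x}$.

Otherwise, following parents from $R$ leads to some $R'\in\mathcal N$ within distance $2r$, and changes err by at most $\sum_j2t_j/S$. Since $\ln|\mathcal N_j|\le\Lambda+d\ln(800\cdot2^jp/r)$ and $d\ge1$, this sum has the stated bound. □

We deduce a preliminary bound with an unspecified constant. Write $f^X_W$ for the frequency of $W$ in a list $X$.

**LEMMA 4.3.** *There is an absolute constant $0<c_2\le1/8$ with the following property. Let $\theta'\ge\theta$ and $0<\xi\le1$. Let $X$ be a sample of size $n$ from a database over $\mathcal T$. With probability at least $1-4e^{\Lambda-c_2\xi^2\theta'n}$, all itemsets satisfy $|f_W^X-f_W|\le\xi\max\{\theta',f_W\}$.*

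*Proof.* We may assume $c_2\xi^2\theta'n\ge1$. Suppose $X$ violates the inequality at $W$, and put $u=\max\{\theta',f_W\}$. By Chebyshev's inequality, an independent sample $X'$ of size $n$ has $|f^{X'}_W-f_W|\le\xi u/2$ with probability at least $1/2$.

In that case let $Z$ be the concatenation of $X$ and $X'$, and put $g=|f_W^X-f_W^Z|$. Then $g>\xi u/4$ and $f^Z_W\le2u+g$, so $g>\frac\xi9\max\{\theta',f_W^Z\}$. Hence, for some $p=2^i\theta'$ with $i\ge0$, we have $f_W^Z\le p$ and $g>\xi p/18$.

By exchangeability, $X$ is a random half of $Z$. Apply Lemma 4.2 to $Z$ with $r=p$ and $\mathcal N=\{\emptyset\}$, and recall that $d\ln2\le\Lambda$. If $c_2$ is small enough, such a $W$ exists for a given $p$ with probability at most $e^{\Lambda-c_2\xi^2pn}$. The sum over $i$ is at most $2e^{\Lambda-c_2\xi^2\theta'n}$, and the use of $X'$ costs another factor of two. □

### 4.3 Proof of Theorem 3.2(i)

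Choose $\delta\in(0,1/12]$ so that $a=1-6\delta$ and $b=1+3\delta$ satisfy $a^2/b\ge1/(1+\eta)$. Put

$$L=\Big\lceil\frac1{c_2\delta^2}\Big\rceil,\qquad p=\frac{8\theta}{c_2},\qquad r=\frac{\delta^2\theta}{c_1^2L}.$$

Then $2r\le\delta\theta$, and $p/r$ depends only on η. For $K$ large enough, the hypothesis and (4) give

$$\epsilon^2\theta S\ \ge\ \frac{a^2}{b}\,\theta CS\ \ge\ \Lambda+\ln(16h)+d\ln(800p/r).\tag{5}$$

For the analysis only, extend the sample $Y$ to a sample $X$ of size $n=LS$. By exchangeability we may regard $Y$ as a random set of $S$ rows of $X$. Let $\mathcal N$ be the $r$-net for $\mathcal R_p$ from Lemma 4.1. By (5), each of the following fails with probability at most $1/(4h)$.

1. All $W$ satisfy $|f^X_W-f_W|\le\delta\epsilon\max\{\theta,f_W\}$. This is Lemma 4.3 for $X$.
2. All $W$ with $f_W\ge p/2$ satisfy $f_W^Y\ge f_W/2\ge\theta$. This is Lemma 4.3 for $Y$, with $\theta'=p/2$ and $\xi=1/2$.
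3. Every $R\in\mathcal R_p$ has a representative $R'\in\mathcal N$ within distance $\delta\theta$ with $|\mathrm{err}(R)-\mathrm{err}(R')|\le\delta\epsilon\theta$. This is Lemma 4.2 with $x=\ln(4h)$.

Suppose all three hold and the algorithm errs on $W$. By the second, $f_W<p/2$. By the first, the occurrence set of $W$ in $X$ belongs to $\mathcal R_p$. Let $R'$ be its representative, and put $u=|R'|/n$.

*Rejecting non-frequent itemsets.* Suppose $f_W<\rho\theta$ and $f_W^Y\ge\tau\theta$. Then $f_W^X\le(\rho+\delta\epsilon)\theta$. Using (4), we get

$$u\le b\rho\theta\quad\text{and}\quad\mathrm{err}(R')\ge(\tau-\rho-2\delta\epsilon)\theta\ge a(\tau-\rho)\theta.\tag{6}$$

*Accepting frequent itemsets.* Suppose $f_W\ge\theta$ and $f_W^Y<\tau\theta$. Then $f_W^X\ge(1-\delta\epsilon)\theta$, so $\mathrm{err}(R')\le-(1-\tau-2\delta\epsilon)\theta\le-a(1-\tau)\theta$. Also $|R'\cap Y|/S\le f_W^Y+\delta\theta+\delta\epsilon\theta\le b\tau\theta$. Therefore

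$$|R'\cap Y|/S\le\min\{b\tau\theta,\ u-a(1-\tau)\theta\}.\tag{7}$$

Now condition on $X$ alone, and fix $R'\in\mathcal N$. By (1) and (2), each of (6) and (7) has probability at most $\exp(-\frac{a^2}b\theta CS)$. By (5), the union over $\mathcal N$ has probability at most $1/(8h)$. The total probability of failure is thus below $1/h$. □

## 5. ASSOCIATION RULE MINING

We now prove Theorem 3.3(i). Let $n_W$ be the number of sampled transactions that contain $W$. We run the threshold algorithm, and report $W\Rightarrow I$ if $W\cup I$ is reported and $n_{W\cup I}\ge\tau\gamma\, n_W$. The saving over [5] comes from treating the numerator and the denominator of the confidence together.

**LEMMA 5.1.** *Let $W\Rightarrow I$ have support $s>0$ and confidence $c$. The event $n_{W\cup I}\le zc\,n_W$ for $0<z<1$, and the event $n_{W\cup I}\ge zc\,n_W$ for $1<z\le3/2$, each have probability at most $e^{-SsD(z,1)}$.*

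*Proof.* Put $u=cz\ln z$ and $v=cD(z,1)=u-c(z-1)\ge0$. By Markov's inequality, either probability is at most

$$\mathbb E\big[z^{\,n_{W\cup I}-zc\,n_W}\big]=\big(1-f_W+f_We^{-u}(1+u-v)\big)^S.$$

Since $f_Wv=sD(z,1)$, it suffices to show that $e^{-u}(1+u-v)\le1-v$.

If $z<1$, then $u<0$, and the claim follows from $e^{-u}(1+u)\le1$ and $e^{-u}v\ge v$. If $1<z\le3/2$, then $0<u\le1$ and $c(z-1)\ge c\ln z\ge2u/3$, so $v\le u/3$. Hence $e^u(1-v)\ge(1+u+u^2/2)(1-v)\ge1+u-v$. □

If the reported itemsets are ϵ-close, a rule can be misclassified in only two ways.

- It has $s\ge\theta$ and $c\ge\gamma$, but fails the confidence test. Then $n_{W\cup I}\le\tau c\,n_W$.
- It has $s\ge\rho\theta$ and $c<\rho\gamma$, but passes the test. Then $n_{W\cup I}\ge(\tau/\rho)c\,n_W$.

We have $\tau/\rho\le3/2$, $D(\tau,1)=C$ and $D(\tau/\rho,1)=C/\rho$. So Lemma 5.1 bounds either probability by $e^{-S\theta C}$.

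A transaction supports at most $\Delta2^{\Delta-1}$ rules. Hence at most $\Delta2^\Delta/\theta$ rules have support at least $\rho\theta$. Adding the bound of Lemma 3.1, the probability of failure is at most $\frac{(\Delta+2)2^\Delta}\theta e^{-S\theta C}\le1/h$. This proves Theorem 3.3(i). □

## 6. LOWER BOUNDS

Both lower bounds follow from one statement, in which $k$ need not be the VC-dimension.

**LEMMA 6.1.** *For every $\eta\in(0,1)$ there are $K$ and $\theta_0>0$ with the following property. Let $\theta\le\theta_0$, and let $k\ge1$ be an integer. Suppose some $U\subseteq\mathcal T$ with $|U|\le2k/\theta$ carries $e^\mu$ occurrence sets of size at most $k$. Then every algorithm that solves ϵ-close frequent itemset mining on the databases over $\mathcal T$ has*
$$\theta CS\ge(1-\eta)(\mu+\ln h)-Kk.$$

Throughout this section, $\delta\in(0,1/12]$ is a constant that will be chosen according to η. For weights ω on $U$, we write $\omega(A)=\sum_{x\in A}\omega(x)$.

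### 6.1 Spreading the Occurrence Sets

**LEMMA 6.2.** *Let $\mathcal G$ be a family of $e^\lambda>1$ subsets of $U$, all of the same size, at most $k$. There are a nonempty $\mathcal H\subseteq\mathcal G$ and positive rational weights ω on $U$ such that:*

*(a) $\omega(R)=1$ for all $R\in\mathcal H$;*

*(b) each $A\subseteq U$ lies in at most a fraction $\exp(-\lambda\omega(A)+\delta^2\lambda+2k/\delta^2)$ of the members of $\mathcal H$;*

*(c) $\omega(U)\le2+4|U|/(\delta^2\lambda)$.*

*Proof.* Order $U$, and write $R\in\mathcal G$ as $x_1<x_2<\cdots$. Let $n_i$ count the members of $\mathcal G$ whose first $i$ elements agree with those of $R$. Put $s_i=\ln(n_{i-1}/n_i)\ge0$, so that $\sum_is_i=\lambda$. Put $u_i=1+\lfloor\delta^2s_i\rfloor$ and $u(R)=\sum_iu_i$. Then $\delta^2\lambda<u(R)\le\delta^2\lambda+k$.

Give each $x\in U$ an independent weight $w(x)$, equal to $j\ge1$ with probability $2^{-j}$. Call $R$ *matched* if $w(x_i)=u_i$ for all $i$, and $w(U)\le4|U|+2u(R)$. The first condition has probability $2^{-u(R)}$. Given the first, the second has probability at least $1/2$ by Markov's inequality.

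So some $w$ matches at least $\frac12e^{\lambda-\delta^2\lambda-k}$ sets. The integer $u(R)$ takes at most $k$ values. Let $\mathcal H$ consist of the matched sets with the most common value κ. Then $|\mathcal H|\ge e^{\lambda-\delta^2\lambda-2k}$, and $\omega=w/\kappa$ satisfies (a) and (c).

For (b), fix $A$ and the set $J$ of positions that $A$ occupies in a member containing it. There are at most $2^k$ choices of $J$. Generate a sequence from left to right. At a position in $J$, use the prescribed element of $A$. At any other position, use the next element of a uniformly random member of $\mathcal G$ that has the current prefix, and stop if there is none.

A member $R\in\mathcal H$ that contains $A$ at the positions $J$ is generated with probability $\exp(-\lambda+\sum_{i\in J}s_i)$. Moreover,
$$\sum_{i\in J}s_i\ge\frac{w(A)-k}{\delta^2}\ge\lambda\omega(A)-\frac k{\delta^2}.$$
For each $J$ these probabilities sum to at most one. Hence at most $2^ke^{\lambda-\lambda\omega(A)+k/\delta^2}$ members of $\mathcal H$ contain $A$. Dividing by $|\mathcal H|$ gives (b). □

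**LEMMA 6.3.** *Let $\mathcal H$ be a nonempty family of sets of size at most $k$ that satisfies (a) and (b) for some $\lambda\ge0$. Put $\beta_0=(1-\delta)\lambda-4k/\delta^3$. Let $V$ contain each $x\in U$ independently with probability at least $e^{-5/\delta-\beta\omega(x)}$. Then*
$$\Pr[\text{some }R\in\mathcal H\text{ has }\omega(R\setminus V)\le\delta]\ge\tfrac34e^{-\max\{0,\beta-\beta_0\}}.$$

*Proof.* Let $V_0$ contain each $x$ independently with probability $\min\{1,e^{-5/\delta-\beta_0\omega(x)}\}$. Call an outcome $Z$ of positive probability *bad* if $\omega(R\setminus Z)>\delta$ for all $R\in\mathcal H$. For bad $Z$, let $\mathcal A(Z)$ consist of the inclusion-minimal sets of the form $R\setminus Z$ with $R\in\mathcal H$. Every member of $\mathcal H$ contains one of them, so (b) gives
$$1\le e^{\delta^2\lambda+2k/\delta^2}\sum_{A\in\mathcal A(Z)}e^{-\lambda\omega(A)}.$$
The points of $A$ lie outside $Z$, so their inclusion probabilities are below one. Therefore
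$$\Pr[V_0=Z]\le\Pr[V_0=Z\cup A]\,e^{5k/\delta+\beta_0\omega(A)}.$$

The union $Z\cup A$ contains a member of $\mathcal H$, and by minimality every such member contains $A$. So each union arises from at most $2^k$ pairs $(Z,A)$. Multiply the first inequality by $\Pr[V_0=Z]$, apply the second, and sum over bad $Z$. Since $\omega(A)>\delta$ and $\lambda>\beta_0$,
$$\Pr[V_0\text{ is bad}]\le2^ke^{\delta^2\lambda+2k/\delta^2+5k/\delta-(\lambda-\beta_0)\delta}=2^ke^{5k/\delta-2k/\delta^2}\le\tfrac14.$$

Now retain each $x\in V_0$ independently with probability $e^{-\max\{0,\beta-\beta_0\}\omega(x)}$. The resulting set is stochastically dominated by $V$. If $V_0$ is not bad, fix $R$ with $\omega(R\setminus V_0)\le\delta$. By (a), all of $R\cap V_0$ is retained with probability at least $e^{-\max\{0,\beta-\beta_0\}}$. □

### 6.2 Hiding the Frequency of a Transaction

**LEMMA 6.4.** *If $u>v\ge u/3$, Poisson variables with means $u$ and $v$ can be coupled to be equal with probability at least $\exp(-(1+\delta)\psi(u,v)-2/\delta)$.*

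*Proof.* Let $P_u$ denote the Poisson law with mean $u$. A maximal coupling succeeds with probability $\alpha=\sum_j\min\{P_u(j),P_v(j)\}$. Let $z=(u-v)/\ln(u/v)$ and $X\sim P_z$. Put $L_u=\ln(P_z(X)/P_u(X))$, and define $L_v$ likewise.

Both $L_u$ and $L_v$ have mean $\psi=\psi(u,v)$. Their difference has variance $z\ln^2(u/v)\le(u-v)^2/v\le24\psi$, by (3). Since $\alpha=\mathbb E\,e^{-\max\{L_u,L_v\}}$, Jensen's inequality gives
$$-\ln\alpha\le\psi+\tfrac12\mathbb E|L_u-L_v|\le\psi+\sqrt{6\psi}\le(1+\delta)\psi+2/\delta.\qquad\square$$

### 6.3 Proof of Lemma 6.1

Let $\theta\le\delta^3/32$.

*The itemsets.* Suppose first that $\mu\ge40k/\delta^3$. Take a largest one of the given occurrence sets. Each of the others misses one of its members, so some $t_0\in U$ is missed by at least $(e^\mu-1)/k$ of the sets. Among these, let $\mathcal G$ consist of those of the most common size. Then $\lambda=\ln|\mathcal G|\ge\mu-2k\ge32k/\delta^3$. Lemma 6.2 gives $\mathcal H$ and ω with $\omega(U)\le2+\delta/(4\theta)$.

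If $\mu<40k/\delta^3$, take $t_0,t_1\in\mathcal T$ with $t_1\not\subseteq t_0$. Replace $U$ by $\{t_1\}$, and put $\mathcal H=\{\{t_1\}\}$, $\omega(t_1)=1$ and $\lambda=0$.

In both cases (a) and (b) hold, $\lambda\ge\mu-40k/\delta^3$, and $\omega(U)\le\delta/(2\theta)$. Each $R\in\mathcal H$ is the occurrence set in $U$ of an itemset $W_R\not\subseteq t_0$.

*The databases.* Choose rational numbers
$$m_1\in[(1+2\delta\epsilon)\theta,\ (1+3\delta\epsilon)\theta],\qquad m_0\in[(\rho-3\delta\epsilon)\theta,\ (\rho-2\delta\epsilon)\theta].$$
Then $m_1-m_0\le\frac32\epsilon\theta$, $m_0\ge\frac38\theta$ and $m_1\le\frac98\theta$. On $[m_0,m_1]$, the derivative of $D(\tau\theta,u)$ in $u$ has absolute value $|1-\tau\theta/u|\le4\epsilon$. Hence
$$\psi(m_1,m_0)\le\theta C+12\delta\epsilon^2\theta\le(1+96\delta)\theta C.$$
Put $y=(1+1/\delta)m_1$. Then $y\,\omega(U)\le1$, and (3) gives $\psi(y-m_0,y-m_1)\le\delta\psi(m_1,m_0)$.

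For $\sigma\in\{0,1\}^U$, let the database $T_\sigma$ give a share $m_{\sigma_x}\omega(x)$ of its rows to each $x\in U$, and all remaining rows to $t_0$. The shares are rational, so such a database exists. We choose σ uniformly at random.

*The sample.* Suppose an algorithm solves the problem with sample size $S$. Put $S'=(1+\delta)(S+4\delta^{-2}\ln(10h))$. For each $x\in U$ and $i\in\{0,1\}$, let $O_x^i$ be a pair of independent Poisson counts with means $S'm_i\omega(x)$ and $S'(y-m_i)\omega(x)$. Couple $O_x^0$ and $O_x^1$ coordinatewise by Lemma 6.4. Do so independently for all coordinates and all $x$, and independently of σ.

Read $O_x^{\sigma_x}$ as a number of copies of $x$ and a number of copies of $t_0$. Add an independent Poisson number of copies of $t_0$, with mean $S'(1-y\,\omega(U))$, and shuffle. Given σ, the result is a sample from $T_\sigma$ whose size is Poisson with mean $S'$. By the Poisson Chernoff bound, this size is below $S$ with probability at most $1/(10h)$. Run the algorithm on the first $S$ transactions, and output nothing if there are too few. This procedure fails with probability at most $1.1/h$.

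*Two databases with the same sample.* Call $x$ *hidden* if $O_x^0=O_x^1$. Let $V$ be the set of hidden $x$ with $\sigma_x=1$. By Lemma 6.4, $V$ satisfies the hypothesis of Lemma 6.3 with
$$\beta=(1+\delta)^2(1+96\delta)\,\theta CS'.$$

Let $\sigma'$ be σ with all hidden bits flipped. Replacing σ by $\sigma'$ preserves the joint distribution of all the random choices, and it leaves the sample and the output unchanged. If $\omega(R\setminus V)\le\delta$ for some $R\in\mathcal H$, the frequency of $W_R$ is

- at least $m_1-\delta(m_1-m_0)>\theta$ in $T_\sigma$, and
- at most $m_0+\delta(m_1-m_0)<\rho\theta$ in $T_{\sigma'}$.

The common output is then wrong for one of the two databases. By Lemma 6.3,
$$\tfrac34e^{-\max\{0,\beta-\beta_0\}}\le 2.2/h.$$
Thus $\max\{0,\beta-\beta_0\}>\ln(h/3)\ge0$, and so $\beta>\beta_0+\ln(h/3)$.

Since $\theta\le\delta^3/32$ and $10h\le h^4$, we have $\theta CS'\le(1+\delta)\theta CS+\delta\ln h$. Substituting for β, $\beta_0$ and λ gives
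$$\theta CS\ge(1-O(\delta))(\mu+\ln h)-O(k/\delta^3),$$
with absolute implied constants. Taking δ small enough proves the lemma. □

### 6.4 Proofs of Theorems 3.2(ii) and 3.3(ii)

Theorem 3.2(ii) is Lemma 6.1 with $k=d$ and $\mu=\Lambda$.

For Theorem 3.3(ii), we need nearly $2^\Delta/\theta$ occurrence sets whose size is much smaller than Δ. Let $\eta<1/2$, and take $K$ from Lemma 6.1. Choose an even integer $g$ so large that $M=\binom g{g/2}$ satisfies $(1-\eta)\ln M-K\ge(1-2\eta)g\ln2$. Assume $\theta\le1/M$.

Suppose $\Delta\ge g$, and put $k=\lfloor\Delta/g\rfloor$. A *block* consists of $k$ disjoint groups of $g$ items. For each group $i$ and each subset $B$ of it of size $g/2$, let the transaction $t(i,B)$ consist of $B$ and all the other groups of the block. Its length is at most Δ.

Choose a subset $B_i$ of size $g/2$ in every group. The itemset $B_1\cup\dots\cup B_k$ lies in $t(i,B)$ exactly when $B=B_i$. So the $kM$ transactions of a block carry $M^k$ occurrence sets of size $k$.

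Let $U$ consist of the transactions of $\lceil1/(M\theta)\rceil$ blocks on disjoint items. Then $|U|\le2k/\theta$ and $\mu\ge\ln(1/\theta)+(k-1)\ln M$. Lemma 6.1 gives

$$\theta CS\ge(1-\eta)\ln(h/\theta)+(1-2\eta)(\Delta-2g)\ln2-K.$$

If $\Delta<g$, the same inequality follows by taking $k=1$ and $\lceil1/\theta\rceil$ singleton transactions. Once $\eta\ln(1/\theta)\ge K+2g$, the right side is at least $(1-2\eta)(\Delta\ln2+\ln(h/\theta))$. Rescaling η gives the bound for itemsets.

For rules, take a database with transactions of length at most $\Delta-1$, and add a new item $I$ to every transaction. The rule $W\Rightarrow I$ has support $f_W$, and confidence one whenever $f_W>0$. So an ϵ-close collection of rules yields an ϵ-close collection of itemsets for the original database. The loss of $\ln2$ in the bound is absorbed by decreasing $\theta_0$. □

## 7. DISCUSSION

By (4), the sample size in Theorem 3.3(i) is at most one sixth of the bound for rules in [5], for all parameters in our range. Chakaravarthy et al. illustrate their bound with $\theta=0.01$, $\Delta=20$ and $h=2^{10}$. For those values the comparison is as follows.

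| ϵ | Sample size quoted in [5] | Theorem 3.3(i) |
|---|---|---|
| 0.25 | $3.2\cdot10^6$ | $3.2\cdot10^5$ |
| 0.1 | $2\cdot10^7$ | $2.2\cdot10^6$ |

For particular families the gain is unbounded. Let $\ell=\lceil\ln(1/\theta)\rceil$ and $\Delta\ge\ell^2$. Take the ℓ transactions $\{1,\dots,\Delta+1\}\setminus\{i\}$ with $i\le\ell$, together with any number of singletons. The long transactions are shattered, and the d-index is ℓ. For constant $h$, the bounds of both [5] and [21] are $\Omega(\ell^2/(\epsilon^2\theta))$, while Corollary 3.4 gives $O(\ell/(\epsilon^2\theta))$.

We have not optimized $K$ or $\theta_0$. The lower bounds are asymptotic in θ, and they do not certify that the numbers in the table are optimal.

## 8. CONCLUSION

For $\epsilon\le1/2$, $h\ge3$ and $\theta\to0$, we determined the leading term of the sample size for ϵ-close frequent itemset mining and ϵ-close association rule mining with transactions of bounded length. For frequent itemsets, we did the same for every transaction family with $d=o(\Lambda+\ln h)$. In each case it is optimal to first order to threshold the sample at the logarithmic mean of θ and $(1-\epsilon)\theta$. The exact constant remains open when θ is fixed, and for general families in which $d$ is comparable to $\Lambda+\ln h$.
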